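\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\Isom}{\mathrm{Isom}}
\newcommand{\Diff}{\mathrm{Diff}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Sharp Isometry Invariance of Geometric Scattering\\ at Infinite Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The geometric scattering transform is a model of a convolutional network on a compact $d$-dimensional manifold. Perlmutter, Wolf and Hirn showed that, when its low-pass filter decays like $e^{-t\lambda}$, an isometry $\zeta$ changes the transform of $f$ by at most $Ct^{-d}\|\zeta\|_\infty\|Uf\|$. Here $\|Uf\|^2$ is the energy summed over all layers, which need not be controlled by the energy of $f$. We replace $\|Uf\|$ by $\|f\|_2$ and find the optimal bound. For every nonincreasing low-pass filter and every isometry, the worst case error of the infinitely deep network is comparable to the relative Hilbert--Schmidt error of the low-pass operator alone, with constants depending only on the manifold. This gives a necessary and sufficient condition on the filter for Lipschitz invariance. Under the original decay hypothesis, without monotonicity, the optimal replacement for $t^{-d}$ is $\sqrt{\log(1/t)/t}$ for small $t$ and decays exponentially for large $t$. For the heat filter the logarithm disappears, and for nonnegative signals we obtain the best constant valid on all manifolds, which is $1/(2\sqrt t)$.
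\end{abstract}

\section{Introduction}

A useful representation of a signal should ignore small rigid motions of its domain and still retain fine detail. Convolutional networks pursue both aims by averaging the output of each layer and passing the discarded detail to the next one. Each average is nearly invariant, but there are many of them. One must therefore ask whether their errors remain small when added over the whole network.

The scattering transform of \citet{mallat} is a model in which this question can be posed precisely. \citet{pwh} extended it to a compact Riemannian manifold $\M$ of dimension $d$, using functions of the Laplace--Beltrami operator as filters. Their main theorem on the resulting transform $S$ (Theorem 4.2 there) states that if the low-pass filter satisfies $|g(\lambda)|\le C_0e^{-t\lambda}$, then
\begin{equation}\label{eq:old}
\|Sf-SV_\zeta f\|_{2,2}\le C_0C(\M)\,t^{-d}\,\|\zeta\|_\infty\,\|Uf\|_{2,2}
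\end{equation}
for every isometry $\zeta$. Here $V_\zeta f=f\circ\zeta^{-1}$, $\|\zeta\|_\infty$ is the largest displacement, and $Uf$ lists the propagated signals in all layers. The theory was developed further by \citet{pgwh}, with the same rate $t^{-d}$. It was extended to measure spaces by \citet{chew} and to nonwindowed moments by \citet{chua}.

The proof of \eqref{eq:old} applies one operator norm bound to every layer. For a network with $L$ layers this costs a factor $\sqrt{L+1}$, and at infinite depth it produces $\|Uf\|_{2,2}$. For suitable Euclidean wavelets, that quantity is finite under a logarithmic regularity assumption on $f$ \citep{mallat,waldspurger,nicola}, but it can be infinite for a general square integrable signal \citep{fuhr}. Euclidean translation bounds in terms of $\|f\|_2$ are known for uniform covering frames, whose energy decays exponentially with depth \citep{czajali}, and more generally for bandlimited low-pass filters \citep{czaja}. The latter work is the closest precedent for our upper bounds, since it needs no information about energy decay. The filters in \eqref{eq:old}, such as the heat filter, need not be bandlimited.

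In this paper we determine the size of the left side of \eqref{eq:old}, relative to $\|f\|_2$. Section~\ref{sec:setup} defines the worst case error $D(g,\zeta)$ over all signals of norm one and all admissible high-pass filters. Our main result, Theorem~\ref{thm:main}, is that for every nonincreasing $g$ and every isometry $\zeta$,
\[
D(g,\zeta)\asymp\frac{\|T_g-V_\zeta T_g\|_{\HS}}{\|T_g\|_{\HS}},\qquad T_g=g(-\Delta).
\]
Thus the operator norm governs a fixed number of layers, while a normalized Hilbert--Schmidt norm governs the full network. Theorem~\ref{thm:exp} gives the optimal form of \eqref{eq:old} under its original hypotheses. Theorem~\ref{thm:heat} gives a bound for the heat filter that involves neither dimension nor curvature.

The upper bounds rest on the nonnegativity of the propagated signals. This property has been used to study energy decay, notably by \citet{waldspurger} and \citet{getter}. In Section~\ref{sec:ops} we use it to compare the error in each scattering coefficient with the norm of that same coefficient. In Section~\ref{sec:inv} we sum these estimates, and we prove the converse by constructing signals that pass through many layers almost without changing shape. Section~\ref{sec:diff} records a consequence for diffeomorphisms. The longer proofs are in the appendices.

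\subsection{Notation}

Throughout, $\M$ is a compact connected smooth Riemannian manifold without boundary, of dimension $d\ge1$, with geodesic distance $r$. The eigenvalues of $-\Delta$ are $0=\lambda_0<\lambda_1\le\cdots$, with real orthonormal eigenfunctions $\varphi_k$, and $\Lambda$ is the set of distinct eigenvalues. We write $\widehat f(k)=\langle f,\varphi_k\rangle$ and $T_\eta=\eta(-\Delta)$. The spectral projection for $[0,\mu]$ is $P_\mu$, and its rank is $N(\mu)$. The heat operator $H_t=e^{t\Delta}$ has kernel $p_t$.

For a diffeomorphism $\zeta$, put $V_\zeta f=f\circ\zeta^{-1}$, $R_\zeta=I-V_\zeta$ and $\|\zeta\|_\infty=\sup_xr(x,\zeta(x))$. If $\zeta$ is an isometry, then $V_\zeta$ is unitary and commutes with every $T_\eta$. The operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{\HS}$, and $\|\cdot\|_{2,2}$ is the norm of $\ell^2(\Lb^2(\M))$. For real $f$ we write $f=f_+-f_-$ with $f_\pm=\max(\pm f,0)$. Positive constants $c,C$, and those implied by $\asymp$, depend only on $\M$ unless stated otherwise.

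We use three classical facts. First, with $v(t)=\min(1,t)^{d/2}$, there is $b\ge1$ such that
\begin{equation}\label{eq:gauss}
b^{-1}e^{-b\,r(x,y)^2/t}\le v(t)p_t(x,y)\le b\,e^{-r(x,y)^2/(bt)},\qquad t>0,\quad x,y\in\M.
\end{equation}
For $t\le1$ see \citet{liyau}; for $t\ge1$, $p_t$ lies between the minimum and maximum of $p_1$. Second, Weyl's law gives $N(\mu)\asymp(1+\mu)^{d/2}$ \citep{hormander}. Third, $\Isom(\M)$ is a compact Lie group in the topology of uniform convergence, and its Lie algebra consists of the Killing fields \citep[Chapter VI]{kn}. The time one flow of a Killing field $X$ is denoted by $\exp X$, and $\|X\|_\infty=\max|X|$.

\section{Problem Setup}\label{sec:setup}

A \emph{low-pass filter} is a function $g:[0,\infty)\to\R$ with $|g|\le g(0)=1$ that tends to zero at infinity. A countable family of real filters $\{h_\gamma\}_{\gamma\in\Gamma}$ is \emph{admissible} for $g$ if
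\begin{equation}\label{eq:LP}
g(\lambda)^2+\sum_{\gamma\in\Gamma}h_\gamma(\lambda)^2\le1,\qquad\lambda\in\Lambda.
\end{equation}
It is \emph{tight} if equality holds. \citet{pwh} multiply the left side of \eqref{eq:LP} by the multiplicity of $\lambda$. Their condition implies \eqref{eq:LP}, so our upper bounds apply in their setting. Our lower bounds refer to \eqref{eq:LP}, which is the normalization of \citet{pgwh} and is exactly the condition that one layer be nonexpansive.

Let $U_\gamma f=|T_{h_\gamma}f|$. For a path $\vec\gamma=(\gamma_1,\dots,\gamma_m)$ let $U_{\vec\gamma}=U_{\gamma_m}\cdots U_{\gamma_1}$, the empty path giving the identity. The propagator and the geometric scattering transform are
\[
Uf=(U_{\vec\gamma}f)_{\vec\gamma},\qquad Sf=(T_gU_{\vec\gamma}f)_{\vec\gamma},
\]
indexed by all finite paths. Linear operators act on such families term by term. By \eqref{eq:LP},
\[
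\|T_gf_1-T_gf_2\|_2^2+\sum_\gamma\|U_\gamma f_1-U_\gamma f_2\|_2^2\le\|f_1-f_2\|_2^2 .
\]
Iterating this inequality and using equivariance gives the standard properties \citep{mallat,pwh}
\begin{equation}\label{eq:basic}
\|Sf_1-Sf_2\|_{2,2}\le\|f_1-f_2\|_2,\qquad\|Sf\|_{2,2}\le\|f\|_2,\qquad Sf-SV_\zeta f=R_\zeta Sf,
\end{equation}
the last one for $\zeta\in\Isom(\M)$.

Our aim is to estimate
\[
D(g,\zeta)=\sup_{\{h_\gamma\}\text{ admissible}}\ \sup_{0\ne f\in\Lb^2(\M)}\frac{\|Sf-SV_\zeta f\|_{2,2}}{\|f\|_2}.
\]
This is the best possible constant in a bound which, like \eqref{eq:old}, assumes nothing about the high-pass filters beyond admissibility. We will compare it with
\[
\delta(g,\zeta)=\frac{\|R_\zeta T_g\|_{\HS}}{\|T_g\|_{\HS}}
=\left(\frac{\sum_kg(\lambda_k)^2\|\varphi_k-V_\zeta\varphi_k\|_2^2}{\sum_kg(\lambda_k)^2}\right)^{1/2}.
\]
When $\|T_g\|_{\HS}=\infty$, we set $\delta(g,\zeta)=1$ for $\zeta\neq\id$ and $\delta(g,\id)=0$.

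\section{Spectral Integral Operators on Nonnegative Signals}\label{sec:ops}

For a general signal, $T_gu$ may oscillate arbitrarily fast unless $g$ has compact support. For a nonnegative signal the low frequencies always carry a definite share of the energy. We measure the effect of this by
\[
\kappa(g,\zeta)=\sup\left\{\frac{\|R_\zeta T_gu\|_2}{\|T_gu\|_2}:u\in\Lb^2(\M),\ u\ge0,\ u\ne0\right\}.
\]
The denominator is at least $|\widehat u(0)|>0$.

\begin{theorem}\label{thm:cone}
For every nonincreasing low-pass filter $g$ and every $\zeta\in\Isom(\M)$, we have $\kappa(g,\zeta)\asymp\delta(g,\zeta)$.
\end{theorem}

For such a filter, let $\pi_\mu=g(\mu)^2-g(\mu')^2$, where $\mu'$ is the successor of $\mu$ in $\Lambda$. Then
\begin{equation}\label{eq:cake}
T_g^2=\sum_{\mu\in\Lambda}\pi_\mu P_\mu,\qquad\pi_\mu\ge0,\qquad\sum_{\mu\in\Lambda}\pi_\mu=1.
\end{equation}
This reduces the theorem to estimates on spectral projections. They are supplied by the next three lemmas, which are proved in Appendices~\ref{app:pos}, \ref{app:isom} and \ref{app:proj}. The first is an analogue of Wiener's inequality for positive definite functions \citep[see][]{shapiro}. A related lower bound for sums of point masses on manifolds is due to \citet{bgg}.

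\begin{lemma}\label{lem:pos}
Let $u\in\Lb^2(\M)$ be nonnegative.
\begin{enumerate}
\item[(a)] If $0\le\mu\le\nu$, then $\|P_\nu u\|_2^2/N(\nu)\le C\|P_\mu u\|_2^2/N(\mu)$.
\item[(b)] If $0\le u'\le u$ and $g$ is a nonincreasing low-pass filter, then $\|T_gu'\|_2\le C\|T_gu\|_2$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:isom}
There is $\varepsilon_0=\varepsilon_0(\M)>0$ for which the following hold.
\begin{enumerate}
\item[(a)] If $X$ is a Killing field with $\|X\|_\infty\le\varepsilon_0$, then $\|\exp X\|_\infty=\|X\|_\infty$. Every isometry with $\|\zeta\|_\infty\le\varepsilon_0$ equals $\exp X$ for such a field.
\item[(b)] For all $w\in H^1(\M)$, all Killing fields $X$ and all isometries $\zeta$,
\[
\|R_{\exp X}w\|_2\le\|X\|_\infty\|\nabla w\|_2,\qquad\|R_\zeta w\|_2\le C\|\zeta\|_\infty\|\nabla w\|_2.
\]
\item[(c)] For every isometry $\zeta$, the set $\{x:r(x,\zeta(x))\ge\|\zeta\|_\infty/4\}$ has volume at least $c$.
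\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:proj}
There is $\mu_0=\mu_0(\M)\ge1$ such that, for every isometry $\zeta$,
\begin{align}
\|R_\zeta P_\mu\|^2&\le C\min(1,\mu\|\zeta\|_\infty^2),&&\mu\ge0,\label{eq:op}\\
\|R_\zeta P_\mu\|_{\HS}^2&\ge cN(\mu)\min(1,\mu\|\zeta\|_\infty^2),&&\mu\ge\mu_0,\label{eq:hs}\\
N(\mu)\|R_\zeta P_\mu\|^2&\le C\|R_\zeta P_\mu\|_{\HS}^2,&&\mu\ge0.\label{eq:ophs}
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:cone}]
We may assume $\zeta\ne\id$. Since $\kappa\le2$, the upper bound needs proof only when $Z=\|T_g\|_{\HS}^2$ is finite. By \eqref{eq:cake}, the numbers $\pi_\mu N(\mu)/Z$ form a probability distribution on $\Lambda$. Let $\E$ denote its expectation. Given $u\ge0$, set
\[
\omega(\mu)=\sup_{\nu\ge\mu}\frac{\|P_\nu u\|_2^2}{N(\nu)}.
\]
This function is nonincreasing, and Lemma~\ref{lem:pos}(a) gives $Z\,\E\omega\le C\|T_gu\|_2^2$. If $\eta\ge0$ is nondecreasing on $\Lambda$, Chebyshev's inequality for oppositely ordered functions yields
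\begin{equation}\label{eq:cheb}
\sum_\mu\pi_\mu\eta(\mu)\|P_\mu u\|_2^2\le Z\,\E[\eta\omega]\le Z\,\E\eta\;\E\omega\le C\,\E\eta\;\|T_gu\|_2^2.
\end{equation}
Take $\eta(\mu)=\|R_\zeta P_\mu\|^2$. The left side of \eqref{eq:cheb} is then at least $\sum_\mu\pi_\mu\|R_\zeta P_\mu u\|_2^2=\|R_\zeta T_gu\|_2^2$. By \eqref{eq:ophs},
\[
\E\eta\le\frac CZ\sum_\mu\pi_\mu\|R_\zeta P_\mu\|_{\HS}^2=C\delta(g,\zeta)^2.
\]
Hence $\kappa\le C\delta$.

For the converse, apply the definition of $\kappa$ to $u=p_s(\cdot,y)$, square, and integrate in $y$. This gives $\kappa(g,\zeta)\ge\delta(g_s,\zeta)$, where $g_s(\lambda)=g(\lambda)e^{-s\lambda}$. If $Z<\infty$, the right side tends to $\delta(g,\zeta)$ as $s\to0$. If $Z=\infty$, put $\mu_1=\max(\mu_0,\|\zeta\|_\infty^{-2})$. Applying \eqref{eq:cake} to $g_s$, and \eqref{eq:hs} to the terms with $\mu\ge\mu_1$, we obtain
\[
\delta(g_s,\zeta)^2\ge c\left(1-\frac{N(\mu_1)}{\|T_{g_s}\|_{\HS}^2}\right),
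\]
and the right side tends to $c$ as $s\to0$.
\end{proof}

\section{Invariance of the Geometric Scattering Transform}\label{sec:inv}

We can now state our main result.

\begin{theorem}\label{thm:main}
There are constants $c,C>0$, depending only on $\M$, such that for every nonincreasing low-pass filter $g$ and every $\zeta\in\Isom(\M)$,
\[
c\,\delta(g,\zeta)\le D(g,\zeta)\le C\,\delta(g,\zeta).
\]
The lower bound holds even when the signals are nonnegative and the only high-pass filter is $h=\sqrt{1-g^2}$.
\end{theorem}

The upper bound will follow from a simple summation, which does not require monotonicity.

\begin{proposition}\label{prop:sum}
Let $g$ be any low-pass filter, and let $B$ be $R_\zeta$ or $\nabla$. Suppose that $\|BT_gu\|_2\le K\|T_gu\|_2$ for all nonnegative $u\in\Lb^2(\M)$. Then for every admissible family and every $f\in\Lb^2(\M)$,
\[
\|BSf\|_{2,2}\le\sqrt3\,K\|f\|_2.
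\]
In particular, $D(g,\zeta)\le\sqrt3\,\kappa(g,\zeta)$.
\end{proposition}

\begin{proof}
For a nonempty path, $U_{\vec\gamma}f\ge0$. These paths therefore contribute at most $K^2\|Sf\|_{2,2}^2\le K^2\|f\|_2^2$ to the squared norm. For the empty path and real $f$, we have $\|BT_gf\|_2\le K(\|f_+\|_2+\|f_-\|_2)\le\sqrt2K\|f\|_2$. The same bound holds for complex $f$ because $BT_g$ is a real operator.
\end{proof}

For the lower bound, let $g$ be a low-pass filter and put
\[
h=\sqrt{1-g^2},\qquad a=\frac{1-h}{1+h}=\frac{g^2}{(1+h)^2},\qquad\|\rho\|_a^2=\langle T_a\rho,\rho\rangle.
\]
The operators $T_g$ and $T_a$ are compact contractions, and
\begin{equation}\label{eq:cayley}
h(1+a)=1-a,\qquad g^2(1+a)^2=4a,\qquad\tfrac12\|T_g\rho\|_2\le\|\rho\|_a\le\|T_g\rho\|_2.
\end{equation}
Let $D_+$ be the supremum of $\|R_\zeta Sf\|_{2,2}/\|f\|_2$ over nonzero $f\ge0$, for the network with the single high-pass filter $h$.

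The modulus is the reflection in the cone of nonnegative functions, and $T_h$ is the Cayley transform of $T_a$. One layer of this network is therefore a Peaceman--Rachford step in the sense of \citet{lions}, which suggests working with $T_a$. When $\rho$ and $T_a\rho$ are both nonnegative, we can concentrate $\rho$ on a sparse set and obtain an approximate eigenvector of the map $f\mapsto|T_hf|$. All layers then have nearly the same relative error. The next lemma makes this precise and allows $T_a\rho$ a small negative part. Its proof is in Appendix~\ref{app:sparse}.

\begin{lemma}\label{lem:sparse}
Let $\rho_\theta\in\Lb^2(\M)$, $0<\theta<1/2$, be nonnegative functions such that, as $\theta\to0$,
\[
\|\rho_\theta\|_a=O(1),\qquad\|\rho_\theta\|_2=o(\theta^{-1/2}),\qquad\|(T_a\rho_\theta)_-\|_2=o(\theta^{1/2}).
\]
Then $\|R_\zeta\rho_\theta\|_a\le D_+\|\rho_\theta\|_a+o(1)$.
\end{lemma}

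\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound follows from Theorem~\ref{thm:cone} and Proposition~\ref{prop:sum}. For the lower bound it suffices, by Theorem~\ref{thm:cone}, to prove $\kappa(g,\zeta)\le CD_+$. Fix $u\ge0$. We will write $u$ as the difference of two families to which Lemma~\ref{lem:sparse} applies, by solving a regularized obstacle problem.

Let $\psi=(T_au)_-$ and $\Omega=\{T_au<0\}$. For every $\rho\ge0$, the Cauchy--Schwarz inequality, Lemma~\ref{lem:pos}(b) and \eqref{eq:cayley} give
\begin{equation}\label{eq:obstacle}
\langle\psi,\rho\rangle=-\langle T_au,\one_\Omega\rho\rangle\le\|u\|_a\|\one_\Omega\rho\|_a\le C_1\|u\|_a\|\rho\|_a,
\end{equation}
where $C_1$ depends only on $\M$. The functional
\[
J_\theta(\rho)=\|\rho\|_a^2+\theta\|\rho\|_2^2-2\langle\psi,\rho\rangle
\]
is continuous, strictly convex and coercive. It has a minimizer $\rho_\theta$ on the closed cone of nonnegative functions in $\Lb^2(\M)$. Denote the minimum by $j(\theta)$. Since $j(\theta)\le J_\theta(0)=0$, \eqref{eq:obstacle} implies
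\[
\|\rho_\theta\|_a\le2C_1\|u\|_a,\qquad j(\theta)\ge-C_1^2\|u\|_a^2.
\]
The function $j$ is nondecreasing, so it has a finite limit at $0$. Testing $J_{\theta/2}$ on $\rho_\theta$ shows that
\[
\tfrac\theta2\|\rho_\theta\|_2^2\le j(\theta)-j(\theta/2)\longrightarrow0.
\]
Varying $\rho_\theta$ in nonnegative directions gives $T_a\rho_\theta+\theta\rho_\theta\ge\psi$ almost everywhere. Since $\psi\ge0$ and $T_au+\psi\ge0$, both $T_a\rho_\theta$ and $T_a(u+\rho_\theta)$ are at least $-\theta\rho_\theta$. Moreover, $\|\theta\rho_\theta\|_2=o(\theta^{1/2})$. Thus Lemma~\ref{lem:sparse} applies to both $\rho_\theta$ and $u+\rho_\theta$, and
\[
\|R_\zeta u\|_a\le\|R_\zeta(u+\rho_\theta)\|_a+\|R_\zeta\rho_\theta\|_a\le(1+4C_1)D_+\|u\|_a+o(1).
\]
Letting $\theta\to0$ and using \eqref{eq:cayley}, we conclude that $\kappa(g,\zeta)\le2(1+4C_1)D_+$.
\end{proof}

Theorem~\ref{thm:main} identifies the filters for which the error is linear in the displacement. If $\sum_k\lambda_kg(\lambda_k)^2<\infty$, define the root mean square bandwidth of $g$ by
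\[
\sigma(g)=\left(\frac{\sum_k\lambda_kg(\lambda_k)^2}{\sum_kg(\lambda_k)^2}\right)^{1/2},
\]
and otherwise set $\sigma(g)=\infty$.

\begin{corollary}\label{cor:lip}
Let $g$ be a nonincreasing low-pass filter. If $\sigma(g)<\infty$, then
\[
D(g,\zeta)\le C\sigma(g)\|\zeta\|_\infty,\qquad\zeta\in\Isom(\M).
\]
If $\sigma(g)=\infty$ and $\Isom(\M)$ is infinite, then $\sup_{\zeta\ne\id}D(g,\zeta)/\|\zeta\|_\infty=\infty$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:isom}(b), applied to each $\varphi_k$, gives $\delta\le C\sigma(g)\|\zeta\|_\infty$. If $\Isom(\M)$ is infinite, then by compactness there are isometries $\zeta_n\ne\id$ with $\|\zeta_n\|_\infty\to0$. The second claim is then immediate if $\|T_g\|_{\HS}=\infty$. Otherwise \eqref{eq:cake}, \eqref{eq:hs} and Fatou's lemma give
\[
\liminf_n\frac{\|R_{\zeta_n}T_g\|_{\HS}^2}{\|\zeta_n\|_\infty^2}\ge c\sum_{\mu\ge\mu_0}\pi_\mu\,\mu N(\mu).
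\]
This is infinite because $\sum_\mu\pi_\mu\mu N(\mu)\ge\sum_k\lambda_kg(\lambda_k)^2$.
\end{proof}

As an example, take $g(\lambda)=(1+\lambda)^{-s}$ with $s>0$. Then $T_g^2=2s\int_0^\infty P_\mu(1+\mu)^{-2s-1}d\mu$. For $0<\varepsilon=\|\zeta\|_\infty\le1/2$, Theorem~\ref{thm:main}, Lemma~\ref{lem:proj} and Weyl's law give
\[
D(g,\zeta)\asymp
\begin{cases}
1,&s\le d/4,\\
\varepsilon^{2s-d/2},&d/4<s<d/4+1/2,\\
\varepsilon\sqrt{\log(1/\varepsilon)},&s=d/4+1/2,\\
\varepsilon,&s>d/4+1/2,
\end{cases}
\]
with constants depending on $\M$ and $s$. By contrast, a network truncated at depth $L$ has error at most $\sqrt{L+1}\,\|R_\zeta T_g\|$, which is $O(\varepsilon)$ for fixed $L$ as soon as $s\ge1/2$.

\subsection{Exponentially Decaying Filters}

We return to the hypothesis of \eqref{eq:old}, which allows $g$ to oscillate and to vanish. For an isometry $\zeta\ne\id$, let $\lambda_\zeta\ge\lambda_1$ be the smallest eigenvalue on whose eigenspace $V_\zeta$ is not the identity. Put
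\[
\beta(t)=\left(1+\frac{\log(1+1/t)}{t}\right)^{1/2}.
\]

\begin{theorem}\label{thm:exp}
Let $g$ be a low-pass filter with $|g(\lambda)|\le C_0e^{-t\lambda}$, where $t>0$. For every admissible family and every isometry $\zeta\neq\id$,
\[
\|Sf-SV_\zeta f\|_{2,2}\le C_0\,C\,\beta(t)e^{-\lambda_\zeta t}\,\|\zeta\|_\infty\|f\|_2,\qquad f\in\Lb^2(\M).
\]
Conversely, if $\Isom(\M)$ is infinite, then for every $t>0$ there are a nonincreasing low-pass filter $g(\lambda)\le e^{-t\lambda}$ and an isometry $\zeta\ne\id$ such that
\[
D(g,\zeta)\ge c\,\beta(t)e^{-\lambda_\zeta t}\|\zeta\|_\infty.
\]
\end{theorem}

The proof is in Appendix~\ref{app:exp}. Note that $\|f\|_2\le\|Uf\|_{2,2}$, and that $\beta(t)e^{-\lambda_1t}=o(t^{-d})$ both as $t\to0$ and as $t\to\infty$. Hence Theorem~\ref{thm:exp} implies \eqref{eq:old} and improves its rate at both ends in every dimension. The logarithm is an effect of depth, since a single filter satisfies $\|R_\zeta T_g\|\le C_0Ct^{-1/2}\|\zeta\|_\infty$ by Lemma~\ref{lem:isom}(b).

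\subsection{Geometric Wavelet Transforms}

In the wavelet construction of \citet{pgwh}, the low-pass filter is a dilate $G(t\lambda)$, $t=2^J$, of a fixed profile. In this case there is no logarithmic loss.

\begin{corollary}\label{cor:wavelet}
Let $G$ be a nonincreasing low-pass filter with $\int_0^\infty\lambda^{d/2}G(\lambda)^2d\lambda<\infty$, and let $g(\lambda)=G(t\lambda)$. Then $D(g,\zeta)\le C(\M,G)\,t^{-1/2}\|\zeta\|_\infty$ for all $t>0$ and $\zeta\in\Isom(\M)$.
\end{corollary}

\begin{proof}
We bound $\sigma(g)$. It is zero unless $G(s_0)>0$ for some $s_0\in(0,1]$. In that case, we separate the eigenvalues with $t\lambda_k\le1$ and group the others dyadically. Weyl's law gives
\[
\sigma(g)^2\le\frac1t+\sum_{j\ge0}\frac{2^{j+1}G(2^j)^2N(2^{j+1}/t)}{t\,G(s_0)^2N(s_0/t)}\le\frac1t+\frac{C(\M,G)}t\sum_{j\ge0}2^{j(1+d/2)}G(2^j)^2.
\]
The last series converges by hypothesis.
\end{proof}

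For the heat filter, the dependence on the manifold can be removed.

\begin{theorem}\label{thm:heat}
Let $g(\lambda)=e^{-t\lambda}$ and $\zeta=\exp X$, where $X$ is a Killing field. For every admissible family and every nonnegative $f\in\Lb^2(\M)$,
\[
\|Sf-SV_\zeta f\|_{2,2}\le\frac{\|X\|_\infty}{2\sqrt t}\,\|f\|_2.
\]
For arbitrary $f\in\Lb^2(\M)$ the bound holds with an additional factor $\sqrt{1+e^{-2}}<1.07$. No constant smaller than $1/2$ is valid on all manifolds, even for nonnegative signals.
\end{theorem}

By Lemma~\ref{lem:isom}(a), these bounds hold with $\|\zeta\|_\infty$ in place of $\|X\|_\infty$ for every isometry with $\|\zeta\|_\infty\le\varepsilon_0$. If $t\le\varepsilon_0^2/16$ they hold in that form for all isometries, because the left side never exceeds $2\|f\|_2$.

The main ingredient is the following inequality. It resembles the Harnack estimates of \citet{liyau} and \citet{hamilton}, but it concerns only the direction of a Killing field and needs no curvature assumption. Theorem~\ref{thm:heat} and Lemma~\ref{lem:harnack} are proved in Appendices~\ref{app:heat} and \ref{app:harnack}.

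\begin{lemma}\label{lem:harnack}
Let $\zeta=\exp X$ for a Killing field $X$, and let $\tau>0$. For every nonnegative $u\in\Lb^2(\M)$, we have the pointwise inequality
\[
V_\zeta H_\tau u+V_\zeta^{-1}H_\tau u\ge2e^{-\|X\|_\infty^2/(4\tau)}H_\tau u.
\]
\end{lemma}

\section{Displacement by Diffeomorphisms}\label{sec:diff}

Following \citet{mallat}, one studies a general diffeomorphism by splitting $Sf-SV_\zeta f$ into the displacement term $Sf-V_\zeta Sf$ and the commutator $V_\zeta Sf-SV_\zeta f$. We do not estimate the commutator here. Our method does remove the dependence on depth from the displacement term, through a gradient bound that is meaningful even when $\M$ has no symmetries.

\begin{proposition}
Let $g$ be a nonincreasing low-pass filter with $\sigma(g)<\infty$. For every admissible family, every $f\in\Lb^2(\M)$ and every $\zeta\in\Diff(\M)$,
\[
\|\nabla Sf\|_{2,2}\le C\sigma(g)\|f\|_2,\qquad
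\|Sf-V_\zeta Sf\|_{2,2}\le C(1+\|V_\zeta\|)\,\sigma(g)\|\zeta\|_\infty\|f\|_2.
\]
\end{proposition}

\begin{proof}
For $\mu\in\Lambda$ we have $\mu N(\mu)\le C\sum_{\lambda_k\le\mu}\lambda_k$. This follows from Weyl's law for large $\mu$, and for the finitely many other values it holds because $\mu$ occurs in the sum. Thus \eqref{eq:cheb} with $\eta(\mu)=\mu$ gives $\|\nabla T_gu\|_2\le C\sigma(g)\|T_gu\|_2$ for $u\ge0$. Proposition~\ref{prop:sum} yields the first bound.

For $w\in H^1(\M)$, let $w^*$ be the Hardy--Littlewood maximal function of $|\nabla w|$. Then $\|w^*\|_2\le C\|\nabla w\|_2$, and $|w(x)-w(y)|\le Cr(x,y)(w^*(x)+w^*(y))$ for all $x,y$ outside a null set \citep[Section 3]{hk}. Taking $y=\zeta^{-1}(x)$ gives $\|R_\zeta w\|_2\le C(1+\|V_\zeta\|)\|\zeta\|_\infty\|\nabla w\|_2$. We apply this to each scattering coefficient.
\end{proof}

\section{Conclusion}

Approximate isometry invariance of geometric scattering holds at infinite depth on all of $\Lb^2(\M)$ under the original hypotheses of \citet{pwh}, with no assumption on how quickly energy leaves the network. For nonincreasing filters, the worst case error is determined up to constants by the relative Hilbert--Schmidt error of the low-pass operator. The general lower bound is realized by a tight frame with two filters, and a particular wavelet frame may do better. Two further questions remain. One is to find a formula for $D(g,\zeta)$ for an individual filter that is not monotone. The other is whether the factor $\sqrt{1+e^{-2}}$ in Theorem~\ref{thm:heat} can be removed.

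\begin{thebibliography}{99}

\bibitem[Brandolini et~al.(2021)]{bgg}
L.~Brandolini, B.~Gariboldi, and G.~Gigante.
On a sharp lemma of Cassels and Montgomery on manifolds.
\emph{Mathematische Annalen}, 379:1807--1834, 2021.

\bibitem[Chew et~al.(2022)]{chew}
J.~Chew, M.~Hirn, S.~Krishnaswamy, D.~Needell, M.~Perlmutter, H.~Steach, S.~Viswanath, and H.-T. Wu.
Geometric scattering on measure spaces. arXiv:2208.08561, 2022.

\bibitem[Chua and Yang(2024)]{chua}
A.~Chua and Y.~Yang.
Generalizing geometric nonwindowed scattering transforms on compact Riemannian manifolds. arXiv:2402.10771, 2024.

\bibitem[Czaja et~al.(2024)]{czaja}
W.~Czaja, B.~Kolstoe, and D.~Koralov.
Translation-invariant behavior of general scattering transforms. arXiv:2410.21030, 2024.

\bibitem[Czaja and Li(2019)]{czajali}
W.~Czaja and W.~Li.
Analysis of time-frequency scattering transforms.
\emph{Applied and Computational Harmonic Analysis}, 47(1):149--171, 2019.

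\bibitem[F\"uhr and Getter(2024)]{fuhr}
H.~F\"uhr and M.~Getter.
Energy propagation in scattering convolution networks can be arbitrarily slow. arXiv:2406.05121, 2024.

\bibitem[Getter(2026)]{getter}
M.~Getter.
Universal admissibility for scattering transforms. arXiv:2608.18064, 2026.

\bibitem[Haj{\l}asz and Koskela(2000)]{hk}
P.~Haj{\l}asz and P.~Koskela.
Sobolev met Poincar\'e.
\emph{Memoirs of the American Mathematical Society}, 145(688), 2000.

\bibitem[Hamilton(1993)]{hamilton}
R.~S. Hamilton.
A matrix Harnack estimate for the heat equation.
\emph{Communications in Analysis and Geometry}, 1(1):113--126, 1993.

\bibitem[H\"ormander(1968)]{hormander}
L.~H\"ormander.
The spectral function of an elliptic operator.
\emph{Acta Mathematica}, 121:193--218, 1968.

\bibitem[Kobayashi and Nomizu(1963)]{kn}
S.~Kobayashi and K.~Nomizu.
\emph{Foundations of Differential Geometry}, Volume 1. Wiley, 1963.

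\bibitem[Li and Yau(1986)]{liyau}
P.~Li and S.-T. Yau.
On the parabolic kernel of the Schr\"odinger operator.
\emph{Acta Mathematica}, 156:153--201, 1986.

\bibitem[Lions and Mercier(1979)]{lions}
P.-L. Lions and B.~Mercier.
Splitting algorithms for the sum of two nonlinear operators.
\emph{SIAM Journal on Numerical Analysis}, 16(6):964--979, 1979.

\bibitem[Mallat(2012)]{mallat}
S.~Mallat.
Group invariant scattering.
\emph{Communications on Pure and Applied Mathematics}, 65(10):1331--1398, 2012.

\bibitem[Nicola and Trapasso(2022)]{nicola}
F.~Nicola and S.~I. Trapasso.
Stability of the scattering transform for deformations with minimal regularity. arXiv:2205.11142, 2022.

\bibitem[Perlmutter et~al.(2018)]{pwh}
M.~Perlmutter, G.~Wolf, and M.~Hirn.
Geometric scattering on manifolds. arXiv:1812.06968, 2018.

\bibitem[Perlmutter et~al.(2020)]{pgwh}
M.~Perlmutter, F.~Gao, G.~Wolf, and M.~Hirn.
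Geometric wavelet scattering networks on compact Riemannian manifolds.
In \emph{Mathematical and Scientific Machine Learning}, 2020. arXiv:1905.10448.

\bibitem[Shapiro(1975)]{shapiro}
H.~S. Shapiro.
Majorant problems for Fourier coefficients.
\emph{Quarterly Journal of Mathematics}, 26:9--18, 1975.

\bibitem[Waldspurger(2017)]{waldspurger}
I.~Waldspurger.
Exponential decay of scattering coefficients.
In \emph{International Conference on Sampling Theory and Applications}, pages 143--146, 2017.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:pos}}\label{app:pos}

The function $F(s)=\langle H_su,u\rangle$ is nonincreasing. For $0<s\le t$, \eqref{eq:gauss} gives
\[
v(s)p_s(x,y)\le b\,e^{-r(x,y)^2/(bt)}\le b^2v(b^2t)p_{b^2t}(x,y).
\]
Integrate against $u(x)u(y)\ge0$. Since $v(b^2t)\le b^dv(t)$ and $F(b^2t)\le F(t)$, we obtain
\begin{equation}\label{eq:doubling}
v(s)F(s)\le b^{d+2}v(t)F(t),\qquad0<s\le t.
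\end{equation}
We claim that
\begin{equation}\label{eq:projheat}
\|P_\mu u\|_2^2\asymp F\big(1/(1+\mu)\big),\qquad\mu\ge0.
\end{equation}
The spectral theorem gives $\|P_\mu u\|_2^2\le eF(1/(1+\mu))$. For the other direction, every eigenvalue greater than $\mu$ is at least $\max(\mu,\lambda_1)\ge c(1+\mu)$. With $t=K/(1+\mu)$, it follows from \eqref{eq:doubling} that
\[
F(t)\le\|P_\mu u\|_2^2+e^{-cK/2}F(t/2)\le\|P_\mu u\|_2^2+Ce^{-cK/2}F(t).
\]
Fix $K=K(\M)\ge1$ with $Ce^{-cK/2}\le1/2$. Then $F(t)\le2\|P_\mu u\|_2^2$. Also $F(t/K)\le CK^{d/2}F(t)$ by \eqref{eq:doubling}. This proves \eqref{eq:projheat}.

Since $v(1/(1+\mu))\asymp1/N(\mu)$, part (a) follows from \eqref{eq:doubling} and \eqref{eq:projheat}. If $0\le u'\le u$, positivity of the heat kernel and \eqref{eq:projheat} give $\|P_\mu u'\|_2^2\le C\|P_\mu u\|_2^2$ for every $\mu$. Summing with the weights in \eqref{eq:cake} proves (b). \qed

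\section{Proof of Lemma~\ref{lem:isom}}\label{app:isom}

(a) Clearly $\|\exp X\|_\infty\le\|X\|_\infty$. The function $|X|$ is constant along each orbit of $X$, and the Killing equation gives $\nabla_XX=-\frac12\nabla|X|^2$. Hence an orbit on which $|X|$ is maximal is a geodesic of speed $\|X\|_\infty$. If this speed is less than the injectivity radius $i_\M$, the geodesic is minimizing on $[0,1]$, and so $\|\exp X\|_\infty=\|X\|_\infty$. The set $\{\exp X:\|X\|_\infty<i_\M\}$ is a neighborhood of the identity. Therefore (a) holds for every sufficiently small $\varepsilon_0$.

(c) The space of Killing fields is finite dimensional, so $\|\nabla X\|_\infty\le C\|X\|_\infty$. Thus $|X|\ge\|X\|_\infty/2$ on a ball whose radius depends only on $\M$. Fix an isometric embedding of $\M$ in a Euclidean space. There the orbits of $X$ have acceleration at most $C\|X\|_\infty^2$, so Taylor's formula gives
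\[
r\big(x,(\exp X)(x)\big)\ge|X(x)|-C\|X\|_\infty^2.
\]
Decrease $\varepsilon_0$ so that $C\varepsilon_0\le1/4$. This proves (c) when $\|\zeta\|_\infty\le\varepsilon_0$. For the other isometries, the function $r(x,\zeta(x))$ is $2$-Lipschitz, so it is at least $\|\zeta\|_\infty/2$ on a ball of radius $\varepsilon_0/4$.

(b) The first inequality follows by integrating $Xw$ along the flow, which preserves volume. Together with (a), it gives the second when $\|\zeta\|_\infty\le\varepsilon_0$. If $\|\zeta\|_\infty>\varepsilon_0$, we use $\|R_\zeta w\|_2\le2\|w-P_0w\|_2\le2\lambda_1^{-1/2}\|\nabla w\|_2$. \qed

\section{Proof of Lemma~\ref{lem:proj}}\label{app:proj}

Inequality \eqref{eq:op} follows from Lemma~\ref{lem:isom}(b) and $\|R_\zeta\|\le2$. To prove \eqref{eq:hs}, let $0<s\le1$ and write
\[
\|R_\zeta H_{s/2}\|_{\HS}^2=\int_\M\big[p_s(x,x)+p_s(\zeta(x),\zeta(x))-2p_s(x,\zeta(x))\big]\,dx.
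\]
The integrand equals $\|p_{s/2}(x,\cdot)-p_{s/2}(\zeta(x),\cdot)\|_2^2$, so it is nonnegative. Choose $K_1\ge1$ with $be^{-K_1/(16b)}\le1/(2b)$. If $\|\zeta\|_\infty^2\ge K_1s$, then by \eqref{eq:gauss} the integrand is at least $b^{-1}s^{-d/2}$ on the set in Lemma~\ref{lem:isom}(c). In that case
\[
cs^{-d/2}\le\sum_ke^{-s\lambda_k}\|R_\zeta\varphi_k\|_2^2\le\|R_\zeta P_\mu\|_{\HS}^2+4e^{-s\mu/2}\tr H_{s/2}.
\]
We have $\tr H_{s/2}\le Cs^{-d/2}$. Taking $s=K_2/\mu$, with $K_2=K_2(\M)\ge1$ large, makes the last term at most half of the left side. With $K=K_1K_2$, we have shown that
\begin{equation}\label{eq:large}
\|R_\zeta P_\mu\|_{\HS}^2\ge cN(\mu)\qquad\text{whenever }\mu\ge K\text{ and }\mu\|\zeta\|_\infty^2\ge K.
\end{equation}

Set $\mu_0=\max(K,4K/\varepsilon_0^2)$. It remains to treat $\mu\ge\mu_0$ and $0<\mu\|\zeta\|_\infty^2<K$. Choose a positive integer $n$ with $K\le\mu n^2\|\zeta\|_\infty^2\le4K$. Then $n\|\zeta\|_\infty\le\varepsilon_0$, so $\|\zeta^n\|_\infty=n\|\zeta\|_\infty$ by Lemma~\ref{lem:isom}(a). Apply \eqref{eq:large} to $\zeta^n$, and use $R_{\zeta^n}=(I+V_\zeta+\dots+V_\zeta^{n-1})R_\zeta$. This gives
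\[
cN(\mu)\le n^2\|R_\zeta P_\mu\|_{\HS}^2\le\frac{4K}{\mu\|\zeta\|_\infty^2}\|R_\zeta P_\mu\|_{\HS}^2,
\]
which proves \eqref{eq:hs}.

For $\mu\ge\mu_0$, \eqref{eq:ophs} follows from \eqref{eq:op} and \eqref{eq:hs}. For $\mu<\mu_0$, it follows from $N(\mu)\le N(\mu_0)$ and $\|\cdot\|\le\|\cdot\|_{\HS}$. \qed

\section{Proof of Lemma~\ref{lem:sparse}}\label{app:sparse}

Let $\Phi(f)=\|R_\zeta Sf\|_{2,2}$ for the network with the single high-pass filter $h$. This functional is positively homogeneous, and it is $2$-Lipschitz by \eqref{eq:basic}. Separating the empty path gives
\[
\Phi(f)^2=\|R_\zeta T_gf\|_2^2+\Phi(|T_hf|)^2.
\]
For $f\ge0$, put $\mathcal E(f)=\big\||T_hf|-(1-2\theta)f\big\|_2$. Then $\Phi(|T_hf|)\ge(1-2\theta)\Phi(f)-2\mathcal E(f)$, and hence
\begin{equation}\label{eq:onestep}
\|R_\zeta T_gf\|_2^2\le2\Phi(f)\big(\Phi(f)-\Phi(|T_hf|)\big)\le4\theta D_+^2\|f\|_2^2+8\|f\|_2\,\mathcal E(f).
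\end{equation}

We now construct signals for which $\mathcal E$ is small. Fix $\theta$, write $\rho=\rho_\theta$, and set
\[
q=(T_a\rho)_+,\qquad z=\rho+q/\theta,\qquad\chi=\rho/z\in[0,1],
\]
with $\chi=0$ where $z=0$. Note that $\|q\|_2\le\|\rho\|_2$. Partition $\M$ into finitely many Borel cells of diameter at most $1/j$. In each cell choose a subset whose volume is the integral of $\chi$ over that cell, and let $\Omega_j$ be the union of these subsets. Then $\int\one_{\Omega_j}w\to\int\chi w$ for every continuous $w$, and by density for every integrable $w$. Define
\[
\xi_j=\one_{\Omega_j}z,\qquad f_j=\xi_j+q\ge0.
\]
We have $\xi_j\to\rho$ weakly in $\Lb^2(\M)$ and $\|\xi_j\|_2^2\to\langle\rho,z\rangle$. By compactness, $T_a\xi_j\to T_a\rho$ and $T_g\xi_j\to T_g\rho$ in norm.

We estimate the three quantities in \eqref{eq:onestep}. In each case we first let $j\to\infty$, and the symbol $o(\cdot)$ then refers to $\theta\to0$.

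First, since $q=T_a\rho+(T_a\rho)_-$,
\begin{equation}\label{eq:s1}
\lim_j\theta\|f_j\|_2^2=\langle\rho,q\rangle+\theta\|\rho+q\|_2^2=\|\rho\|_a^2+o(1).
\end{equation}
Second, $T_gf_j\to T_g(I+T_a)\rho+T_g(T_a\rho)_-$. The middle identity in \eqref{eq:cayley} and the boundedness of $\|\rho\|_a$ give
\begin{equation}\label{eq:s2}
\lim_j\|R_\zeta T_gf_j\|_2^2=4\|R_\zeta\rho\|_a^2+o(1).
\end{equation}
Third, the first identity in \eqref{eq:cayley} gives
\[
T_hf_j=\xi_j-q+(I+T_h)(q-T_a\xi_j).
\]
On $\Omega_j$ we have $\xi_j=z\ge q$, and off $\Omega_j$ we have $\xi_j=0$. Therefore
\[
|\xi_j-q|=f_j-2\,\one_{\Omega_j}q=(1-2\theta)f_j+2\theta(\one_{\Omega_j}\rho+q).
\]
Since $q-T_a\xi_j\to(T_a\rho)_-$ in norm, it follows that
\begin{equation}\label{eq:s3}
\limsup_j\mathcal E(f_j)\le4\theta\|\rho\|_2+2\|(T_a\rho)_-\|_2=o(\theta^{1/2}).
\end{equation}

By \eqref{eq:s1}, $\lim_j\|f_j\|_2=O(\theta^{-1/2})$. Substituting \eqref{eq:s1}--\eqref{eq:s3} into \eqref{eq:onestep} yields
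\[
4\|R_\zeta\rho_\theta\|_a^2\le4D_+^2\|\rho_\theta\|_a^2+o(1),
\]
and the lemma follows by taking square roots. \qed

\section{Proof of Theorem~\ref{thm:exp}}\label{app:exp}

We have $C_0\ge g(0)=1$, and \eqref{eq:hs} shows that $\lambda_\zeta\le\mu_0$. By Proposition~\ref{prop:sum}, the upper bound reduces to an estimate of $\kappa(g,\zeta)$. Let $u\ge0$ be nonzero. Since $\|T_gu\|_2^2\ge|\widehat u(0)|^2=\|u\|_1^2/\vol(\M)$, \eqref{eq:gauss} implies
\begin{equation}\label{eq:mean}
\langle H_su,u\rangle\le Cs^{-d/2}\|T_gu\|_2^2,\qquad0<s\le1.
\end{equation}

Suppose $t\le1$. Jensen's inequality, with the probability weights $g(\lambda_k)^2|\widehat u(k)|^2/\|T_gu\|_2^2$, gives
\[
\exp\left(t\frac{\|\nabla T_gu\|_2^2}{\|T_gu\|_2^2}\right)
\le\frac{\sum_ke^{t\lambda_k}g(\lambda_k)^2|\widehat u(k)|^2}{\|T_gu\|_2^2}
\le C_0^2\frac{\langle H_tu,u\rangle}{\|T_gu\|_2^2}\le CC_0^2t^{-d/2}.
\]
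Thus $\|\nabla T_gu\|_2\le CC_0\beta(t)\|T_gu\|_2$. The required bound follows from Lemma~\ref{lem:isom}(b), because $e^{-\lambda_\zeta t}\ge e^{-\mu_0}$.

Suppose $t\ge1$. The operator $R_\zeta$ annihilates the eigenspaces below $\lambda_\zeta$. Applying Lemma~\ref{lem:isom}(b) to the remaining part of $T_gu$, and using $\lambda e^{-\lambda}\le1$, we get
\begin{align*}
\|R_\zeta T_gu\|_2^2&\le CC_0^2\|\zeta\|_\infty^2\sum_{\lambda_k\ge\lambda_\zeta}\lambda_ke^{-2t\lambda_k}|\widehat u(k)|^2\\
&\le CC_0^2\|\zeta\|_\infty^2e^{-2(t-1)\lambda_\zeta}\langle H_1u,u\rangle.
\end{align*}
Now use \eqref{eq:mean}, $\lambda_\zeta\le\mu_0$ and $\beta\ge1$. This completes the upper bound.

For the lower bound, put $\mu=\frac d{4t}\log\frac1t$. Choose $t_0=t_0(\M)\in(0,1/2)$ so that $\mu\ge\max(\mu_0,1/t)$ for $t\le t_0$. For these $t$, define $g(0)=1$, $g=e^{-t\mu}=t^{d/4}$ on $(0,\mu]$, and $g=0$ on $(\mu,\infty)$. This filter is nonincreasing and bounded by $e^{-t\lambda}$. Since $\Isom(\M)$ is infinite, there is an isometry with $0<\|\zeta\|_\infty^2\le1/\mu$. By \eqref{eq:hs} and the bound $t^{d/2}N(\mu)\ge c$,
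\[
\delta(g,\zeta)^2\ge c\,\frac{t^{d/2}N(\mu)}{1+t^{d/2}N(\mu)}\,\mu\|\zeta\|_\infty^2\ge c\,\beta(t)^2\|\zeta\|_\infty^2.
\]
Theorem~\ref{thm:main} gives the claim for $t\le t_0$.

For $t>t_0$, take $g(\lambda)=e^{-t\lambda}$. Fix, independently of $t$, an isometry $\zeta\ne\id$ and a unit eigenfunction $\varphi$ with eigenvalue $\lambda_\zeta$ and $R_\zeta\varphi\ne0$. The empty path alone gives $D(g,\zeta)\ge e^{-\lambda_\zeta t}\|R_\zeta\varphi\|_2$. This suffices because $\beta(t)\le\beta(t_0)$. \qed

\section{Proof of Theorem~\ref{thm:heat}}\label{app:heat}

Let $\alpha=\|X\|_\infty^2/(4t)$ and
\[
Q=\big((\alpha-2)I+V_\zeta+V_\zeta^{-1}\big)H_{2t}.
\]
This operator is self-adjoint and commutes with every $T_\eta$. By Lemma~\ref{lem:harnack} with $\tau=2t$, and the inequality $2e^{-\alpha/2}\ge2-\alpha$, it preserves nonnegativity. Its continuous kernel is therefore nonnegative. Moreover,
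\[
\langle Qw,w\rangle=\alpha\|T_gw\|_2^2-\|R_\zeta T_gw\|_2^2.
\]
Summing over paths gives the absolutely convergent expansion
\begin{equation}\label{eq:Qsum}
\alpha\|Sf\|_{2,2}^2-\|R_\zeta Sf\|_{2,2}^2=\sum_{\vec\gamma}\langle QU_{\vec\gamma}f,U_{\vec\gamma}f\rangle.
\end{equation}
If $f\ge0$, every term on the right is nonnegative, and the first assertion follows from \eqref{eq:basic}.

For general $f$ we may assume that the family is tight. Indeed, adjoining the filter $(1-g^2-\sum_\gamma h_\gamma^2)^{1/2}$, defined on $\Lambda$, only adds paths. Since $Q$ has a nonnegative kernel, $\langle Q|w|,|w|\rangle\ge-\langle Qw,w\rangle$. The paths of length zero and one thus contribute at least
\[
\langle Qf,f\rangle-\sum_\gamma\langle QT_{h_\gamma}f,T_{h_\gamma}f\rangle=\langle QH_{2t}f,f\rangle
\]
to \eqref{eq:Qsum}, and the other terms are nonnegative. By Lemma~\ref{lem:isom}(b),
\[
\langle QH_{2t}f,f\rangle=\alpha\|H_{2t}f\|_2^2-\|R_\zeta H_{2t}f\|_2^2
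\ge\alpha\sum_k(1-4t\lambda_k)e^{-4t\lambda_k}|\widehat f(k)|^2.
\]
The minimum of $(1-y)e^{-y}$ is $-e^{-2}$. Hence $\|R_\zeta Sf\|_{2,2}^2\le\alpha(1+e^{-2})\|f\|_2^2$.

It remains to prove optimality. For $g(\lambda)=e^{-t\lambda}$, the generating function of the Catalan numbers gives
\[
a=\frac{g^2}{(1+\sqrt{1-g^2})^2}=\sum_{n\ge1}c_ng^{2n},\qquad c_n=\frac{4^{-n}}{n+1}\binom{2n}n,
\]
where $c_1=1/4$ and $\sum_nc_n=1$. Thus $T_a=\sum_nc_nH_{2nt}$ preserves nonnegativity. Lemma~\ref{lem:sparse}, applied to a constant family, shows that $\|R_\zeta\rho\|_a\le D_+\|\rho\|_a$ for every $\rho\ge0$. Take $\rho=p_s(\cdot,y)$, square, integrate in $y$, and let $s\to0$. We obtain
\[
D_+^2\ge\frac{\sum_ka(\lambda_k)\|R_\zeta\varphi_k\|_2^2}{\sum_ka(\lambda_k)}\ge\frac{\|R_\zeta H_t\|_{\HS}^2}{\tr H_{2t}+3\tr H_{4t}}.
\]
Let $\M=\R^d/\Z^d$, and let $\zeta$ be translation by $\ell>0$ in the first coordinate, so that $\|X\|_\infty=\ell$. Then
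\[
\liminf_{\ell\to0}\frac{tD_+^2}{\ell^2}\ge
\frac{t\sum_{\xi\in2\pi\Z^d}\xi_1^2e^{-2t|\xi|^2}}{\sum_{\xi\in2\pi\Z^d}\big(e^{-2t|\xi|^2}+3e^{-4t|\xi|^2}\big)}.
\]
By convergence of Riemann sums, the right side tends to $\frac14(1+3\cdot2^{-d/2})^{-1}$ as $t\to0$. A constant valid on the $d$-torus is therefore at least $\frac12(1+3\cdot2^{-d/2})^{-1/2}$. This tends to $1/2$ as $d\to\infty$. \qed

\section{Proof of Lemma~\ref{lem:harnack}}\label{app:harnack}

By approximation, we may assume that $u$ is smooth and strictly positive. For $0\le s\le\tau$, define
\[
l_\pm(s,x)=\log\Big[(H_su)\big(\exp(\pm sX/\tau)(x)\big)\Big].
\]
The flow of $X$ consists of isometries and preserves $X$. Hence
\[
\partial_sl_\pm=\Delta l_\pm+|\nabla l_\pm|^2\pm\tau^{-1}Xl_\pm.
\]
Put $l=(l_++l_-)/2$ and $n=(l_+-l_-)/2$. Averaging the two equations and completing the square gives
\[
\partial_sl=\Delta l+|\nabla l|^2+|\nabla n|^2+\tau^{-1}Xn\ge\Delta l+|\nabla l|^2-\frac{\|X\|_\infty^2}{4\tau^2}.
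\]
Thus $w=\exp\big(l+s\|X\|_\infty^2/(4\tau^2)\big)$ satisfies $\partial_sw\ge\Delta w$ and $w(0,\cdot)=u$. The maximum principle gives $w(\tau,\cdot)\ge H_\tau u$, that is,
\[
\big(V_\zeta H_\tau u\cdot V_\zeta^{-1}H_\tau u\big)^{1/2}\ge e^{-\|X\|_\infty^2/(4\tau)}H_\tau u.
\]
The inequality between arithmetic and geometric means completes the proof. \qed

\end{document}
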